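# An optimal semilocal convergence criterion for the k-step Newton method under product Lipschitz conditions, with an application to conservative problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-step Newton method with frozen derivative for an equation $F(x)=0$ in Banach spaces, where $F'$ is Lipschitz continuous. Besides the affine invariant Lipschitz constant $L_1$, we use bounds $L_j\le L_1^j$ for products of $j$ normalized increments of $F'$. For every $k\ge1$, we determine the best possible convergence criterion in terms of these constants and a bound $\eta$ for the first step: a certain power series $W$ must converge at $\eta$. If it does, and the domain contains the closed ball of radius $W(\eta)$ about the starting point, the method converges, with sharp error bounds. If it does not, some quadratic operator with the same data has no zero.

The criterion reduces to $L_1\eta\le1/2$ when $L_j=L_1^j$ for all $j$, and it is strictly weaker in every other case. We evaluate it for two classes of constants and apply it to conservative problems.

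**Keywords:** Nonlinear equations, frozen derivative, semilocal convergence, Kantorovich condition, binary trees, conservative systems.

**Mathematics Subject Classification:** 47J25, 65J15, 65H10.

## 1 Introduction

Boundary and initial value problems of mechanics, such as those for the conservative system $x''+\phi(x)=0$, can be written as an equation $F(x)=0$. Here $F:\Omega\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are Banach spaces, and $\Omega$ is open and convex.

Newton's method for this equation needs a new derivative at each step. A cheaper process keeps each derivative for $k\ge1$ steps:

$$
x_n^{(0)}=x_n,\qquad x_n^{(i+1)}=x_n^{(i)}-\Gamma_nF(x_n^{(i)})\quad(0\le i<k),\qquad x_{n+1}=x_n^{(k)},\tag{1}
$$

where $\Gamma_n=F'(x_n)^{-1}$. Its order of convergence is $k+1$, see [14, 15]. We are concerned with semilocal results, which derive both the existence of a solution and the convergence of (1) from conditions on $F$ and $x_0$.

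Hernández-Verón, Martínez and Teruel [6, Theorem 1] gave such a result for a Lipschitz continuous derivative, under a condition that is stronger than Kantorovich's $h\le1/2$. In fact, $h\le1/2$ suffices for every $k$ by the work of Dennis [4], and sharp error bounds are due to Potra and Pták [11]. Later studies use center-Lipschitz conditions and restricted domains [1, 2, 3] or, for $k=2$, Lipschitz conditions with $L$-average [8].

Criteria based on Lipschitz and center-Lipschitz constants share a barrier. If $K_0$ is the center-Lipschitz constant of $\Gamma_0F'$ and $\eta$ bounds the first step, they cannot go beyond $K_0\eta\le1/2$, because the polynomial $K_0t^2/2-t+\eta$ then has no real zero.

Our aim is to pass this barrier without assuming more smoothness. The increments $\Gamma_0(F'(x)-F'(y))$ enter (1) through their products, and the norm of a product is often smaller than the product of the norms. We therefore bound products of $j$ increments by a constant $L_j$ of their own, and we find the exact convergence criterion and the exact error bounds for these data. For instance, if $L_2=L_1^2/2$, the constant $1/2$ is replaced by $11/16$, and if $L_2=L_1^2/10$, it is replaced by $7/5$. In general, this gain cannot be recovered from Kantorovich's condition by a change of norm. Our criterion does not use $K_0$, so it complements the results designed for operators with $K_0$ much smaller than $L_1$.

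Several earlier ideas are involved:

- Separate bounds for compositions appear in Weissinger's fixed point theorem [16] and in the joint spectral radius of Rota and Strang [13].
- Series solutions of quadratic operator equations were studied by Rall [12].
- Comparison with an equation in an ordered space goes back to Kantorovich [7], and our domination relation is in the spirit of Meyer's convergence structures [9]. In those theories the majorant equation is a hypothesis. Here it is constructed from the numbers $L_j$ and shown to be extremal.
- For $k=1$, the description of the iterates by the Strahler number of trees is known from Esparza, Kiefer and Luttenberger [5].

Section 2 states the convergence theorem, sets up the recurrence relations and gives the proof. Section 3 proves that the resulting domain of parameters is optimal and computes it. Section 4 treats conservative problems, and Section 5 concludes.

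## 2 Semilocal convergence

The classical Newton–Kantorovich hypotheses [10] are the following.

- **(C₁)** $\Gamma_0=F'(x_0)^{-1}\in\mathcal L(Y,X)$ exists for some $x_0\in\Omega$, with $\|\Gamma_0\|\le\beta$ and $\|\Gamma_0F(x_0)\|\le\eta$, where $\eta>0$.
- **(C₂)** $\|F'(x)-F'(y)\|\le K\|x-y\|$ for $x,y\in\Omega$.
- **(C₃)** $h=\beta K\eta\le1/2$.

We keep (C₁). Put

$$
G(x)=x-\Gamma_0F(x),\qquad D(x,y)=G'(x)-G'(y)=-\Gamma_0\big(F'(x)-F'(y)\big),
$$

so that $G'(x_0)=0$. We replace (C₂) by the *product Lipschitz condition*

- **(C₂′)** For all $j\ge1$ and all $p_1,q_1,\dots,p_j,q_j\in\Omega$,
$$
\|D(p_1,q_1)\cdots D(p_j,q_j)\|\le L_j\,\|p_1-q_1\|\cdots\|p_j-q_j\|.
$$

Throughout, $L_0=1$, $L_1>0$, $L_j\ge0$ and $L_{i+j}\le L_iL_j$. The last requirement costs nothing, since $L_j$ can be replaced by the least product $L_{j_1}\cdots L_{j_s}$ with $j_1+\dots+j_s=j$. Condition (C₂) implies (C₂′) with $L_j=(\beta K)^j$, so no operator is excluded. We write $\rho=\inf_{j\ge1}L_j^{1/j}$.

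The substitute for (C₃) is expressed by means of trees. Let $\mathcal T$ be the set of ordered binary trees. It consists of the leaf $\bullet$ and of the pairs $(\sigma,\sigma')$ with $\sigma,\sigma'\in\mathcal T$. The number of internal nodes is given by $|\bullet|=0$ and $|(\sigma,\sigma')|=|\sigma|+|\sigma'|+1$, and $\tau$ has $|\tau|+1$ leaves. For $j\ge0$, define

$$
w_j(\bullet)=L_j,\qquad w_j\big((\sigma,\sigma')\big)=\min\big\{w_{j+1}(\sigma)\,w_0(\sigma'),\ w_0(\sigma)\,w_{j+1}(\sigma')\big\}.\tag{2}
$$

Put $w=w_0$ and

$$
W(t)=\sum_{\tau\in\mathcal T}w(\tau)\,2^{-|\tau|}\,t^{|\tau|+1}.\tag{3}
$$

We denote the radius of convergence of $W$ by $\eta^*$. Neither $W$ nor $\eta^*$ depends on $k$.

The number of steps enters through a *rank*. Let $a(m)=k\lfloor m/k\rfloor$ and $r(\bullet)=1$. If the two subtrees of $\tau=(\sigma,\sigma')$ have ranks $q'\le q$, in either order, set

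$$
r(\tau)=\begin{cases}q&\text{if } q'\le a(q-1),\\ q+1&\text{otherwise.}\end{cases}\tag{4}
$$

**Theorem 1.** *Suppose that (C₁) and (C₂′) hold, that*

$$
R:=W(\eta)<\infty,\tag{5}
$$

*and that $\overline B(x_0,R)\subset\Omega$. Then the following statements hold for every $k\ge1$.*

*(i) The process (1) is well defined. Its iterates lie in $\overline B(x_0,R)$ and converge to a zero $x^*$ of $F$.*

*(ii) For $n\ge0$, $0\le i\le k$ and $\xi\ge\eta$,*

$$
\|x^*-x_n^{(i)}\|\le\sum_{r(\tau)>nk+i}w(\tau)\,2^{-|\tau|}\eta^{|\tau|+1}\le W(\xi)\Big(\frac\eta\xi\Big)^{(i+1)(k+1)^n}.\tag{6}
$$

*In particular, the $R$-order is at least $k+1$ if $\eta<\eta^*$.*

*(iii) $F$ has no zero other than $x^*$ in $B(x_0,2/\rho-R)\cap\Omega$. If $\rho=0$, this set is understood to be $\Omega$.*

*(iv) If $\eta<\eta^*$, then $F'(x^*)$ is invertible, $\|F'(x^*)^{-1}F'(x_0)\|\le W'(\eta)$, and $x^*$ is the only zero in $B\big(x^*,2/(L_1W'(\eta))\big)\cap\Omega$.*

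The proof rests on the lemmas of the next subsection.

### 2.1 Recurrence relations

We begin with the weights.

**Lemma 2.** *Let $|\tau|=N$. Then $w_j(\tau)\le L_jw(\tau)$ and $\rho^N\le w(\tau)\le L_1^N$. If all the $L_j$ are positive, there is $c_\tau>0$ such that*

$$
w_j(\tau)\ge c_\tau\min_{0\le l\le N}L_{j+l}\qquad\text{for all } j\ge0.\tag{7}
$$

**Proof.** By induction in (2), $w_j(\tau)$ is the minimum of the products $L_{j+l_0}L_{l_1}\cdots L_{l_N}$ over a finite set of tuples of nonnegative integers with $l_0+\dots+l_N=N$. This set does not depend on $j$. The first assertions follow from $L_{j+l}\le L_jL_l$ and $\rho^l\le L_l\le L_1^l$. For (7), take $c_\tau=(\min_{l\le N}L_l)^N$. □

Our recurrence relations take place among formal sums $u=\sum_\tau u_\tau\tau$ with real coefficients. We give them the commutative, nonassociative product

$$
(uz)_\bullet=0,\qquad (uz)_{(\sigma,\sigma')}=\tfrac12\,(u_\sigma z_{\sigma'}+u_{\sigma'}z_\sigma),
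$$

and we put $\|u\|_w=\sum_\tau|u_\tau|w(\tau)$. By (2) and Lemma 2,

$$
w\big((\sigma,\sigma')\big)\le L_1w(\sigma)w(\sigma'),\qquad\text{and hence}\qquad\|uz\|_w\le L_1\|u\|_w\|z\|_w.\tag{8}
$$

The equation $u=\eta\bullet+\frac12u^2$ determines its coefficients recursively. Its only formal solution $u^*$ is given by $u^*_\tau=2^{-|\tau|}\eta^{|\tau|+1}$, so $\|u^*\|_w=W(\eta)$.

Let $\delta_m$ be the part of $u^*$ supported on the trees of rank $m$. Put $u_0=0$ and $u_m=\delta_1+\dots+\delta_m$, and define

$$
z_0=\eta\bullet,\qquad z_m=(u_{m-1}-u_{a(m-1)})\,\delta_m+\tfrac12\delta_m^2\quad(m\ge1).
$$

All these sums have nonnegative coefficients.

**Lemma 3.** *Let $M_m$ denote multiplication by $u_{a(m)}$. For $m\ge0$, we have $z_m\ne0$ and*

$$
\delta_{m+1}=z_m+M_m\delta_{m+1}=\sum_{l\ge0}M_m^lz_m.\tag{9}
$$

*Moreover, a tree of rank greater than $nk+i$, where $0\le i\le k$, has at least $(i+1)(k+1)^n$ leaves.*

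**Proof.** The only tree of rank 1 is $\bullet$, which gives (9) for $m=0$. Let $m\ge1$. By (4), a tree $(\sigma,\sigma')$ has rank $m+1$ in exactly three mutually exclusive cases:

- $q=m+1$ and $q'\le a(m)$;
- $q=m$ and $a(m-1)<q'<m$;
- $q=q'=m$.

Since $u^*_{(\sigma,\sigma')}=\frac12u^*_\sigma u^*_{\sigma'}$, these cases contribute $u_{a(m)}\delta_{m+1}$, $(u_{m-1}-u_{a(m-1)})\delta_m$ and $\frac12\delta_m^2$, respectively. This is the first equality in (9). The second follows by iteration, because $M_m^l\delta_{m+1}$ is supported on trees with at least $l$ internal nodes.

Coefficientwise, $\delta_{m+1}\ge z_m$ and $z_{m+1}\ge\frac12\delta_{m+1}^2$. Thus $z_m\ne0$ by induction.

For the last assertion, define $\nu(nk+i+1)=(i+1)(k+1)^n$ for $0\le i\le k$. This definition is consistent, and $\nu$ is increasing. We show by induction that $\tau$ has at least $\nu(r(\tau))$ leaves. This is clear for $\bullet$ and in the first case of (4). In the second case, write $q=nk+i+1$ with $0\le i<k$. Then $q'\ge nk+1$, so $\tau$ has at least $\nu(q)+(k+1)^n=\nu(q+1)$ leaves. □

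We now connect these relations with $F$. For the rest of this section, the hypotheses of Theorem 1 are in force. Let

$$
\mathcal D=\{D(x,y)/\|x-y\| : x,y\in\Omega,\ x\ne y\},
$$

and define seminorms on $X$ by

$$
|v|_0=\|v\|,\qquad |v|_j=\sup\{\|A_1\cdots A_jv\| : A_1,\dots,A_j\in\mathcal D\}.
$$

They are continuous, since $|v|_j\le L_j\|v\|$. The next lemma accounts for the minimum in (2). It takes the place of the symmetry of $F''$, which need not exist.

**Lemma 4.** *For $x,y\in\Omega$, $v\in X$ and $j\ge0$,*

$$
|D(x,y)v|_j\le\min\big\{\|x-y\|\,|v|_{j+1},\ |x-y|_{j+1}\,\|v\|\big\}.
$$

**Proof.** The first bound is immediate from the definition. For the second, put $d=x-y$ and let $t>0$ be so small that $x+tv,\,y+tv\in\Omega$. Then

$$
G(x+tv)-G(x)-G(y+tv)+G(y)=\int_0^1D(y+sd+tv,\,y+sd)\,d\;ds.
$$

By the first bound, the seminorm $|\cdot|_j$ of the right side is at most $t\|v\|\,|d|_{j+1}$. Divide by $t$ and let $t\to0$. □

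Let $u$ be a formal sum with nonnegative coefficients and $\|u\|_w<\infty$. We say that $u$ *dominates* $v\in X$, and write $v\prec u$, if

$$
v=\sum_{\tau}v_\tau\qquad\text{with}\qquad|v_\tau|_j\le u_\tau w_j(\tau)\quad\text{for all }\tau\in\mathcal T,\ j\ge0.
$$

The case $j=0$ shows that the series converges absolutely and that $\|v\|\le\|u\|_w$. We always have $v\prec\|v\|\bullet$. Also, if $v^{(l)}\prec u^{(l)}$ and $\sum_l\|u^{(l)}\|_w<\infty$, then $\sum_lv^{(l)}\prec\sum_lu^{(l)}$, as one sees by adding the components that belong to the same tree.

**Lemma 5.** *Let $x-y\prec u$, $v\prec z$ and $\|y-x_0\|+\|u\|_w\le R$. Then*

$$
D(x,y)v\prec uz,\qquad\int_0^1D\big(y+t(x-y),y\big)v\,dt\prec\tfrac12uz.
$$

**Proof.** Let $x-y=\sum d_\sigma$ and $v=\sum v_\tau$ be the given decompositions. Enumerate the trees as $\sigma_1,\sigma_2,\dots$, and put $s_0=0$ and $s_l=d_{\sigma_1}+\dots+d_{\sigma_l}$. For $0\le t\le1$, the points $y+ts_l$ lie in $\overline B(x_0,R)\subset\Omega$. Since $G'$ is continuous, telescoping gives

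$$
D\big(y+t(x-y),y\big)v=\sum_{l,\tau}D(y+ts_l,\,y+ts_{l-1})\,v_\tau.
$$

By Lemma 4 and (2), the seminorm $|\cdot|_j$ of the term with index $(l,\tau)$ is at most

$$
t\,u_{\sigma_l}z_\tau\,w_j\big((\sigma_l,\tau)\big)=t\,u_{\sigma_l}z_\tau\,w_j\big((\tau,\sigma_l)\big).
$$

By (8), the series converges absolutely and uniformly in $t$. Assign one half of each term to the tree $(\sigma_l,\tau)$ and the other half to $(\tau,\sigma_l)$. Taking $t=1$ gives the first assertion. The terms are continuous in $t$, and termwise integration gives the second. □

The last lemma yields the invertibility of the frozen derivatives. It also covers the borderline case $\eta=\eta^*$.

**Lemma 6.** *Let $y-x_0\prec u_{a(m)}$ and $A=G'(y)$. Then $\sum_l\|A^l\|<\infty$, so $I-A$ is invertible. Moreover, $g\prec z_m$ implies $(I-A)^{-1}g\prec\delta_{m+1}$.*

**Proof.** Since $A=D(y,x_0)$, Lemma 5 shows that $v\prec z$ implies $A^lv\prec M_m^lz$ for every $l$. By (9),

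$$
\sum_l\|M_m^lz_m\|_w=\|\delta_{m+1}\|_w\le R.\tag{10}
$$

If some $L_j$ vanishes, then $A^j=0$, and the first assertion is clear. Otherwise, choose a tree $\tau$ with a positive coefficient in $z_m$, and put $N=|\tau|$. For $\|v\|\le1$, $j\ge0$ and $0\le l\le N$,

$$
|A^Nv|_j\le R^l\,|A^{N-l}v|_{j+l}\le R^NL_{j+l}L_{N-l}.
$$

By (7), it follows that $|A^Nv|_j\le c\,w_j(\tau)$, with $c$ independent of $j$ and $v$. Hence $A^Nv\prec c'z_m$, with $c'$ independent of $v$. Therefore $\|A^{N+l}\|\le c'\|M_m^lz_m\|_w$ for all $l\ge0$, and this is summable by (10).

Finally, if $g\prec z_m$, then $(I-A)^{-1}g=\sum_lA^lg\prec\sum_lM_m^lz_m=\delta_{m+1}$. □

### 2.2 Main result

**Proof of Theorem 1.** Number the iterates consecutively by $y_{nk+i}=x_n^{(i)}$, and put $g_m=G(y_m)-y_m=-\Gamma_0F(y_m)$. Since $\Gamma_0F'=I-G'$, the process (1) reads

$$
\big(I-G'(y_{a(m)})\big)(y_{m+1}-y_m)=g_m.\tag{11}
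$$

We prove by induction that every $y_l$ is defined and that

$$
y_l-y_{l-1}\prec\delta_l\qquad(l\ge1).\tag{12}
$$

Suppose that this holds for $1\le l\le m$, where $m\ge0$. For $0\le l\le l'\le m$, we then have

$$
y_{l'}-y_l\prec u_{l'}-u_l,\qquad\|y_l-x_0\|+\|u_{l'}-u_l\|_w\le\|u_{l'}\|_w\le R.
$$

So these iterates lie in $\overline B(x_0,R)$, and Lemma 5 applies to each such pair.

We claim that $g_m\prec z_m$. For $m=0$, this follows from (C₁). For $m\ge1$, put $\Delta=y_m-y_{m-1}$. Equation (11) gives $y_m=G(y_{m-1})+G'(y_{a(m-1)})\Delta$, and so

$$
g_m=D(y_{m-1},y_{a(m-1)})\Delta+\int_0^1D(y_{m-1}+t\Delta,\,y_{m-1})\Delta\,dt.
$$

By Lemma 5, $g_m\prec(u_{m-1}-u_{a(m-1)})\delta_m+\frac12\delta_m^2=z_m$. Lemma 6 now shows that $F'(y_{a(m)})$ is invertible and that $y_{m+1}-y_m\prec\delta_{m+1}$. This proves (12).

Every tree has a finite rank, so $\sum_m\|\delta_m\|_w=R$. Hence $y_m$ converges to a point $x^*\in\overline B(x_0,R)$, and

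$$
x^*-y_m\prec u^*-u_m.\tag{13}
$$

Also, $\|g_m\|\le\|z_m\|_w\le\|\delta_{m+1}\|_w\to0$, so $F(x^*)=0$. This proves (i).

The first inequality in (6) follows from (13). The second follows from the bound on the number of leaves in Lemma 3. This proves (ii).

To prove (iii), let $\tilde x\ne x^*$ be another zero in $\Omega$. Put

$$
A=\int_0^1G'\big(x^*+t(\tilde x-x^*)\big)\,dt,\qquad s=\tfrac12\big(\|\tilde x-x_0\|+\|x^*-x_0\|\big).
$$

Then $A(\tilde x-x^*)=\tilde x-x^*$. Writing $A^j$ as a $j$-fold integral and using (C₂′), we get $1\le\|A^j\|\le L_js^j$ for all $j$. Hence $\rho s\ge1$. Thus $\rho>0$ and $\|\tilde x-x_0\|\ge2/\rho-R$.

To prove (iv), let $M_*$ be multiplication by $u^*$, and let $\dot u$ be the coefficientwise derivative of $u^*$ with respect to $\eta$. Then $\dot u=\bullet+M_*\dot u$, so $\dot u=\sum_lM_*^l\bullet$. By (13) with $m=0$ and Lemma 5, we have $G'(x^*)^lv\prec M_*^l\bullet$ for $\|v\|\le1$. Therefore

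$$
\sum_l\|G'(x^*)^l\|\le\|\dot u\|_w=W'(\eta)<\infty.
$$

This gives the invertibility of $F'(x^*)$ and the stated bound. For any zero $\tilde x\in\Omega$, Taylor's formula at $x^*$ now yields $\|\tilde x-x^*\|\le\frac12W'(\eta)L_1\|\tilde x-x^*\|^2$, which completes the proof. □

**Remark 7.** Take $L_j=(\beta K)^j$. The trees are counted by the Catalan numbers, so (5) becomes $h\le1/2$, and $R=(1-\sqrt{1-2h})/(\beta K)$. This is the known criterion of [4, 11].

This case already contains the result of [6]. The radius used there is $R_0\eta$, with $1<R_0<1/h$. The equation defining $R_0$ implies $R_0\ge1+h/(2(1-hR_0))$, that is,

$$
\tfrac h2R_0^2-R_0+1\le-\tfrac h2(R_0-1)^2<0.
$$

Consequently $h<1/2$ and $R<R_0\eta$.

## 3 On the accessibility of the iterative process

We first show that (5) describes the largest possible domain of parameters.

**Theorem 8.** *For every sequence $(L_j)$ as in Section 2 and every $\eta>0$, there are a Banach space $X$ and a quadratic operator $F:X\to X$ that satisfies (C₁) and (C₂′) with $x_0=0$ and $F'(0)=I$, and has the following properties.*

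*(a) If $W(\eta)=\infty$, then $F$ has no zero.*

*(b) If $W(\eta)<\infty$, then $\|x^*-x_0\|=R$, and the first inequality in (6) is an equality for all $k$, $n$ and $i$.*

**Proof.** Let $\mathcal T_+=\{\tau:w(\tau)>0\}$. Let $X$ be the space of formal sums over $\mathcal T_+$ with finite norm $\|\cdot\|_w$, which is a weighted $\ell^1$ space. By (8), the subtrees of a tree in $\mathcal T_+$ belong to $\mathcal T_+$. Hence the product is well defined and bounded on $X$, and it commutes with the restriction of formal sums to $\mathcal T_+$. Define

$$
F(u)=u-\eta\bullet-\tfrac12u^2.
$$

Then $F'(0)=I$, $\|F(0)\|_w=\eta$, and $D(u,u')$ is multiplication by $u-u'$.

For trees $\sigma_1,\dots,\sigma_j,\tau$, the product $\sigma_1(\sigma_2(\cdots(\sigma_j\tau)))$ is an average of trees. Applying (2) $j$ times and then Lemma 2, we see that each of them has weight at most

$$
w(\sigma_1)\cdots w(\sigma_j)\,w_j(\tau)\le L_j\,w(\sigma_1)\cdots w(\sigma_j)\,w(\tau).
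$$

By multilinearity, (C₂′) holds.

Induction on $|\tau|$ shows that a zero of $F$ must agree with $u^*$ on $\mathcal T_+$. Its norm is then $W(\eta)$, which proves (a).

Now let $W(\eta)<\infty$. By Theorem 1, each equation (11) has a unique solution. Suppose that $y_l=u_l$ on $\mathcal T_+$ for $l\le m$. The formula for $g_m$ in the proof of Theorem 1 then gives $g_m=z_m$, and (9) gives $y_{m+1}=u_{m+1}$. So $x^*-y_m=u^*-u_m$ for all $m$, which proves (b). □

Next we compute the domain. The simplest situation is that in which $L_1$ and one further constant $L_p=\lambda L_1^p$ are known, with $p\ge2$ and $0<\lambda\le1$. These two bounds are equivalent to (C₂′) with

$$
L_j=L_1^j\,\lambda^{\lfloor j/p\rfloor}.\tag{14}
$$

Define polynomials by $S_0(t)=t$ and $S_{l+1}(t)=t+\frac12S_l(t)^2$, and put

$$
P(t)=S_p(t)-S_{p-1}(t),\qquad h_p(\lambda)=\max_{t\ge0}\big(t-\lambda P(t)\big).
$$

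The polynomial $P$ has degree $2^p$ and nonnegative coefficients, so the maximum exists.

**Theorem 9.** *For the constants (14), condition (5) holds if and only if*

$$
L_1\eta\le h_p(\lambda).
$$

*In that case $R=S_{p-1}(\alpha)/L_1$, where $\alpha$ is the least positive root of $t-\lambda P(t)=L_1\eta$. We have $h_p(1)=1/2$, and $h_p(\lambda)>1/2$ for $\lambda<1$. The operator in Theorem 8 can be taken on $\mathbb R^p$ with the $\ell^1$ norm.*

**Proof.** By scaling, we may assume that $L_1=1$. Give $\bullet$ the type $0$. If $\sigma$ and $\sigma'$ have types $l,l'\in\{0,\dots,p-1\}$, give $(\sigma,\sigma')$ the type $\max\{l,l'\}+1$ modulo $p$.

The sequence (14) is now nonincreasing. Induction in (2) therefore shows that $w_j(\tau)=w(\tau)L_{j+l}$ for a tree $\tau$ of type $l$. It also shows that $w((\sigma,\sigma'))$ equals $\lambda w(\sigma)w(\sigma')$ if $\max\{l,l'\}=p-1$, and equals $w(\sigma)w(\sigma')$ otherwise.

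On $\mathbb R^p$, with basis $e_0,\dots,e_{p-1}$, define a commutative product by

$$
e_le_{l'}=\begin{cases}e_{l+1}&\text{if } l'\le l<p-1,\\ \lambda e_0&\text{if } l'\le l=p-1.\end{cases}
$$

The linear map $\pi$ given by $\pi(\tau)=w(\tau)e_{\operatorname{type}(\tau)}$ preserves products, and it preserves the norm of nonnegative sums.

Starting from $0$, the formal iteration $u\mapsto\eta\bullet+\frac12u^2$ increases coefficientwise to $u^*$. Applying $\pi$ and using monotonicity, we see that $W(\eta)<\infty$ if and only if

$$
F(v):=v-\eta e_0-\tfrac12v^2=0\tag{15}
$$

has a nonnegative solution. In that case, $W(\eta)$ is the norm of the least one.

Let $t=v_0$. The components $1,\dots,p-1$ of (15) say that $v_0+\dots+v_l=S_l(t)$ for $l<p$. The component $0$ then says that $t-\lambda P(t)=\eta$. The resulting vector is nonnegative exactly when $t\ge0$. This proves the criterion and the formula for $R$.

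For every real $t$,

$$
t-P(t)=S_{p-1}(t)-\tfrac12S_{p-1}(t)^2\le\tfrac12.
$$

Equality holds at the point $t>0$ where $S_{p-1}(t)=1$, and $P$ is positive there. Hence $h_p(1)=1/2$, and $h_p(\lambda)>1/2$ for $\lambda<1$.

It remains to check that the operator (15) is extremal. Multiplying one basis vector by another either raises its index or produces a factor $\lambda$. So any $p$ successive multiplications produce such a factor, and (C₂′) holds with the constants (14).

For $t<0$, we have $t-\lambda P(t)=(1-\lambda)t+\lambda(t-P(t))\le1/2$. Thus (15) has no real solution at all if $\eta>h_p(\lambda)$. If $\eta\le h_p(\lambda)$, the argument of Theorem 8(b) shows that its iterates are $\pi(u_m)$, so the error bounds are attained. □

In particular, the sharp bounds in (6) can be computed in this case by applying (1) to the system (15).

For $p=2$, we have $P(t)=t^3/2+t^4/8$, and therefore

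$$
h_2(\lambda)=\frac{t\,(8+3t)}{4\,(3+t)},\qquad\text{where } t>0\text{ solves }\lambda t^2(3+t)=2.
$$

| $\lambda=L_2/L_1^2$ | $1$ | $1/2$ | $1/10$ | $1/27$ |
|---|---|---|---|---|
| $h_2(\lambda)$ | $1/2$ | $11/16$ | $7/5$ | $17/8$ |

*Table 1: The optimal bound for $L_1\eta$, valid for every $k$.*

**Corollary 10.** *For every sequence $(L_j)$ as in Section 2,*

$$
\frac1{2L_1}\le\eta^*\le\frac1{2\rho}.
$$

*The first inequality is strict if and only if $L_p<L_1^p$ for some $p$.*

**Proof.** The bounds follow from Lemma 2 and the Catalan series in Remark 7. That remark also gives equality in the first bound when $L_j=L_1^j$ for all $j$. If $L_p\le\lambda L_1^p$ with $0<\lambda<1$, then $(L_j)$ is bounded termwise by (14). The weights are monotone in the $L_j$, so $L_1\eta^*\ge h_p(\lambda)>1/2$. □

**Remark 11.** In general, the gain cannot be recovered from Kantorovich's condition by changing the norm. Consider (15) with $p=2$, $\lambda<1$ and $\eta=h_2(\lambda)$. Give $\mathbb R^2$ any norm, and let $K_0$ be a center-Lipschitz constant of $F'$ on any neighborhood of $0$.

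By homogeneity, $\|vv'\|\le K_0\|v\|\|v'\|$ for all $v$ and $v'$. Since $(e_0^2)^2=\lambda e_0$, it follows that $K_0\|e_0\|\ge\lambda^{1/3}$. Consequently

$$
K_0\|F(0)\|\ge\lambda^{1/3}h_2(\lambda)=\max_{s\ge0}\Big(s-\frac{\lambda^{1/3}s^3}2-\frac{s^4}8\Big)>h_2(1)=\frac12.
$$

So even the center form of Kantorovich's condition fails in every norm, while Theorem 1 gives convergence for every $k$.

For a second class of constants, the criterion reduces to one scalar recurrence.

**Theorem 12.** *Suppose that all the $L_j$ are positive. Put $\gamma_n=L_n/L_{n-1}$ and*

$$
t_0=0,\qquad t_1=\eta,\qquad t_{n+1}=t_n+\tfrac12\gamma_n\,(t_n^2-t_{n-1}^2).\tag{16}
$$

*Then $W(\eta)\le\lim t_n$. If $(\gamma_n)$ is nonincreasing, equality holds, so that (5) is equivalent to the boundedness of $(t_n)$.*

**Proof.** Let $H(\tau)$ be the height of $\tau$, with $H(\bullet)=0$. Define $\hat w(\bullet)=1$, and $\hat w(\tau)=\gamma_{H(\tau)}\hat w(\sigma)\hat w(\sigma')$ for $\tau=(\sigma,\sigma')$. We claim that

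$$
w_j(\tau)\le\hat w(\tau)\,L_{j+H(\tau)}/L_{H(\tau)},
$$

with equality if $(\gamma_n)$ is nonincreasing.

This is clear for $\bullet$. Let $H(\tau)=n$ and, by symmetry, let $H(\sigma)=n-1\ge H(\sigma')$. By induction,

$$
w_j(\tau)\le w_{j+1}(\sigma)w(\sigma')\le\hat w(\sigma)\hat w(\sigma')\frac{L_{j+n}}{L_{n-1}}=\hat w(\tau)\frac{L_{j+n}}{L_n}.
$$

If $(\gamma_n)$ is nonincreasing, then $L_{j+1+l}/L_l$ is nonincreasing in $l$. In that case the taller subtree realizes the minimum in (2), and both inequalities are equalities. This proves the claim.

The sum of $\hat w(\tau)2^{-|\tau|}\eta^{|\tau|+1}$ over the trees of height less than $n$ satisfies (16), so it equals $t_n$. The theorem now follows from the claim with $j=0$. □

**Corollary 13.** *Let $L_j=L_1^j\lambda^{j-1}$ for $j\ge1$, with $0<\lambda\le1$, and put $h=L_1\eta$. Then (5) holds if and only if*

$$
h\le\frac1{\lambda+\sqrt\lambda},\qquad\text{and in that case}\qquad R=\frac{1-\sqrt{(1-\lambda h)^2-\lambda h^2}}{\lambda L_1}.
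$$

**Proof.** Scale so that $L_1=1$. For $n\ge1$, the recurrence (16) telescopes to $t_{n+1}=c+\frac\lambda2t_n^2$, where $c=h+\frac{1-\lambda}2h^2\ge t_1$. This sequence is bounded if and only if $2\lambda c\le1$, and it then tends to the smaller fixed point. Since $1-2\lambda c=(1-\lambda h)^2-\lambda h^2$, the result follows. □

## 4 Application to conservative problems

Consider the equation

$$
x''(s)+\phi(x(s))=0,\qquad0\le s\le1,\tag{17}
$$

where $\phi'$ has Lipschitz constant $\tilde K>0$ on an open interval $J$. We work in $C[0,1]$ with the maximum norm, and $\Omega$ is the set of functions with values in $J$.

### 4.1 Boundary conditions

With the conditions $x(0)=A$ and $x(1)=B$, the problem is equivalent to

$$
F(x):=x-A-(B-A)s-\mathcal G\phi(x)=0,
$$

where $\mathcal G$ is the Green operator of $-d^2/ds^2$ with zero boundary values.

**Theorem 14.** *Let $x_0\in\Omega$ satisfy $\phi'(x_0(s))\le0$ on $[0,1]$. Then $\Gamma_0$ exists. Suppose that $\|\Gamma_0F(x_0)\|\le\eta$ and*

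$$
0<\tilde K\eta\le\frac{48}{5+\sqrt{30}}=4.581\ldots,
$$

*and that $\overline B(x_0,R)\subset\Omega$, where $R$ is given by Corollary 13 with $L_1=\tilde K/8$ and $\lambda=5/6$. Then the conclusions of Theorem 1 hold for every $k$, with $\rho=5\tilde K/48$.*

**Proof.** Put $c=\phi'(x_0)\le0$. By the maximum principle and the Fredholm alternative, $F'(x_0)=I-\mathcal Gc$ is invertible. The function $y=\Gamma_0\mathcal Gv$ solves $-y''-cy=v$ with zero boundary values. The maximum principle therefore gives $|\Gamma_0\mathcal Gv|\le\mathcal G|v|$ pointwise, and so

$$
|D(x,y)v|\le\tilde K\|x-y\|\,\mathcal G|v|.
$$

Now $\mathcal G1=s(1-s)/2\le1/8$, and

$$
\mathcal G^21=\frac{1+s-s^2}{12}\,\mathcal G1\le\frac5{48}\,\mathcal G1.
$$

Since $\mathcal G$ is a positive operator, (C₂′) holds with $L_j=(\tilde K/8)^j(5/6)^{j-1}$. Apply Corollary 13 and Theorem 1. □

With the same constant $L_1$, Kantorovich's condition requires $\tilde K\eta\le4$. The sign hypothesis holds for every $x_0$ in the example $x''=e^x$ of [6].

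**A particular case.** Take $\phi(x)=36+x^2/2$, $A=B=0$ and $x_0=0$. Then $\Gamma_0=I$ and $\eta=9/2$. The best Lipschitz and center-Lipschitz constants of $F'$ both equal $1/8$, so Kantorovich's parameter is $9/16>1/2$.

Theorem 14 applies. It gives a solution with $\|x^*\|\le8.30$, which is unique in $B(0,10.9)$. Taking $\xi=48/(5+\sqrt{30})$ in (6), we obtain

$$
\|x^*-x_n\|\le9.6\,(0.9823)^{(k+1)^n}\qquad\text{for all } k\ge1,\ n\ge0.
$$

### 4.2 Initial conditions

The gain is larger for the conditions $x(0)=A$ and $x'(0)=B$. In this case

$$
F(x)=x-A-Bs+V\phi(x),\qquad(Vv)(s)=\int_0^s(s-t)v(t)\,dt.
$$

Let $x_0\in\Omega$ be constant, with $\phi'(x_0)=\omega^2\ge0$. Then $\Gamma_0$ exists, and $\Gamma_0V$ is the Volterra operator with kernel $\sin(\omega(s-t))/\omega$, read as $s-t$ if $\omega=0$. The modulus of this kernel is at most $s-t$. Hence (C₂′) holds with $L_j=\tilde K^j/(2j)!$, and $\rho=0$.

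After scaling to $L_1=1$, the ratios in Theorem 12 are $\gamma_n=1/(n(2n-1))$. For $L_1\eta=4$, the recurrence (16) gives

$$
t_1=4,\qquad t_2=12,\qquad t_3=22.66\ldots,\qquad t_4=34.99\ldots,\qquad t_5=47.68\ldots
$$

Let $n\ge5$, and suppose that all the increments up to $t_n-t_{n-1}$ are at most 13. Then $t_n+t_{n-1}\le26n-47$, and so

$$
\frac{t_{n+1}-t_n}{t_n-t_{n-1}}\le\frac{26n-47}{2n(2n-1)}<1.
$$

By induction, this holds for all $n\ge5$. The ratio tends to zero, so $(t_n)$ is bounded.

Thus Theorem 1 applies whenever $\tilde K\eta\le8$ and $\overline B(x_0,W(\eta))\subset\Omega$. With the same constant $L_1=\tilde K/2$, Kantorovich's condition requires $\tilde K\eta\le1$.

## 5 Conclusion

For the data $\eta,L_1,L_2,\dots$, the condition $W(\eta)<\infty$ is the exact threshold for guaranteeing that a solution exists. When the domain contains the corresponding closed ball, the same condition guarantees the convergence of the $k$-step process for every $k$, with sharp error bounds. The $R$-order is at least $k+1$ for $\eta<\eta^*$. Kantorovich's constant $1/2$ is optimal for these data only when $L_j=L_1^j$ for all $j$. In every other case, including the two conservative problems above, the domain of parameters is strictly larger.
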